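# SHARP STABILITY OF BLIND DECONVOLUTION FOR A SUPERPOSITION OF DISJOINT PULSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressive sensing theory for pulse fields controls the error in a blurred image $z=x*h$. We determine how that error passes to the spikes $x$ and the kernel $h$. Suppose that $h$ is any unit-norm kernel supported in a disc of diameter $d$, that the $S$ spikes are at least $\Delta>d$ apart, and that no chain of nearby spikes wraps around the periodic image. Among fields with this support and separation, a relative error $\epsilon$ in the image changes the kernel, up to shift and sign, by at most
$$\frac{\epsilon}{\sin\frac{\pi}{2S+2}}\approx\frac{2S}{\pi}\,\epsilon .$$
When $\Delta\le2d$, this constant is attained for every $S$ on a large enough image. The sorted spike magnitudes have condition number $1$. The spike image has condition number $O(d+S\sqrt d)$, which is the right order when $\Delta\le d+1$. Given a noisy image, a polynomial-time algorithm based on linear programming meets all three bounds within a factor of $3$. No incoherence, randomness or bound on the dynamic range is assumed.

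***Index Terms—*** Blind deconvolution, condition number, separated sparsity, compressive sensing

## 1. INTRODUCTION

An image of a star field is a set of spikes $x$ blurred by an unknown point spread function $h$. Hegde and Baraniuk [1, 2] modeled such an image as a superposition of $S$ disjoint pulses, each supported on a translate of a domain $\Omega$. Their sampling theorem states that about $S+|\Omega|$ random measurements, up to a logarithmic factor, preserve distances between such images. To remove the ambiguities of the factorization $z=x*h$, they require the spike separation $\Delta$ to exceed the diameter $d$ of $\Omega$.

Their guarantees concern $z$, whereas an observer usually wants $x$ and $h$. Does an accurate image yield accurate factors? If $\Delta>2d$, a window of the size of $\Omega$ meets at most one pulse, and the question is fairly easy. If $d<\Delta\le2d$, a window can collect pieces of several pulses, and those pieces can pass for a different kernel. The experiment in [1], with $|\Omega|=120$ and $\Delta=20$, lies in this range.

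In this paper we answer the question. The amplitudes, the kernel and the locations turn out to have three different condition numbers. For images in which no chain of nearby spikes wraps around, the worst case for the kernel is as follows.

| Separation | Condition number of the kernel |
|---|---|
| $\Delta\le d$ | infinite |
| $d<\Delta\le 2d$ | $1/\sin\frac{\pi}{2S+2}$, attained on large images |
| $\Delta>2d$ | at most $\sqrt2$ |

The middle entry is independent of the kernel, its size and the amplitudes. The reason is geometric: when one field is cut up and reassembled into another, the pieces travel along paths that cannot close up. The argument also applies to fractional packings of pulses, and this leads to an efficient algorithm.

Section 2 reviews earlier work. Section 3 proves the stability bounds and analyzes the algorithm. Section 4 gives the extremal examples, and Section 5 lists what remains open.

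## 2. PRELIMINARIES

### 2.1. Blind deconvolution

Sparsity alone does not make blind deconvolution identifiable [3], and existing guarantees add various hypotheses. Kech and Krahmer [4] obtain optimal injectivity conditions for generic subspaces and bases, with a stability constant that is not quantified. Chi [5] places the kernel in a random subspace. Kuo, Zhang, Lau and Wright [6] allow overlapping pulses, but need random spikes and a kernel that is incoherent with its shifts. Debarnot and Weiss [7] prove stability for isolated sources under conditions on a known family of operators. The well-separated model of multi-target detection [8] uses equal amplitudes and twice the separation considered here.

The closest work is [1, 2], where uniqueness is asserted for disjoint pulses and the error bounds concern the image. We know of no earlier explicit Lipschitz bound for the factors that holds for all kernels and amplitudes at separation $\Delta>d$.

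In one dimension, projection onto separated spikes is a linear program [9]. A two-dimensional version is NP-hard [10]. Our algorithm uses a linear relaxation and does not need it to be exact.

### 2.2. Two classical facts

A nonnegative square matrix is *doubly substochastic* if its row and column sums are at most $1$. A *partial permutation* is such a matrix with entries in $\{0,1\}$.

**Fact 1** [11]. *Every doubly substochastic matrix is a convex combination of partial permutations.*

**Fact 2** [12]. *For $a\in\mathbb R^\ell$,
$$\sum_{i=1}^{\ell-1}a_ia_{i+1}\le\cos\Big(\frac{\pi}{\ell+1}\Big)\|a\|^2,$$
with equality for $a_i=\sin\frac{\pi i}{\ell+1}$.*

Using Fact 1 to compare sorted lists goes back to Hoffman and Wielandt [13]. The constant in Fact 2 also bounds the numerical radius of a nilpotent contraction [14]. Lemma 1 below is akin to the packing bound in Turán's problem for positive definite functions [15].

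## 3. A STABILITY THEORY FOR 2D PULSES

### 3.1. Motivation

Consider a row of closely spaced pulses. Cut each in two, and attach its right piece to the left piece of the next pulse. If the amplitudes are equal, the result is a row of copies of a different kernel, and only the two ends reveal the change. Tapering the amplitudes hides the ends as well, at a relative cost of order $1/S$.

In two dimensions a pulse can trade pieces with several neighbors, so one might expect loops or branching patterns to do far more damage. We show that the tapered row is the worst case.

### 3.2. Signal model

Images are real functions on $(\mathbb Z/n\mathbb Z)^2$, with $N=n^2$ pixels and circular convolution. We write $|\cdot|$ for Euclidean length, measured on the torus for differences of pixels. The symbol $\|\cdot\|$ is the $\ell_2$ norm, and $T_t$ is translation by $t$. Let $d\ge2$ be even, let $n>4d$, and put $\Omega=\{u\in\mathbb Z^2:|u|\le d/2\}$. Unless stated otherwise, $\Delta>d$.

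**Definition 1.** *A* pulse field *is an image $z=x*h$, where $h$ is supported in $\Omega$, $\|h\|=1$, and the nonzeros (spikes) of $x$ are pairwise at distance at least $\Delta$.*

The fields with at most $S$ spikes form the model $\mathcal M(S,\Omega,\Delta)$ of [1]. The pulses are disjoint, so $\|z\|=\|x\|$. To account for the trivial ambiguities, set
$$\operatorname{dist}(f,g)=\min_{\sigma=\pm1,\ \tau}\|f-\sigma T_\tau g\|.$$
Let $x^\downarrow$ be the list of magnitudes $|x_t|$ in decreasing order.

**Definition 2.** *Two distinct spikes are* neighbors *if their distance is at most $2d$. The* step *from one to the other is the unique vector of $\mathbb Z^2$ of length at most $2d$ that represents their difference. A* chain *is a sequence of distinct spikes in which consecutive ones are neighbors. It is* closed *if the last and first are also neighbors. We say that $x$* winds *if the steps around some closed chain have a nonzero sum.*

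Winding is an effect of the periodic boundary. It cannot occur if $2dS<n$, or if the spikes leave a margin wider than $d$ along the border of the image.

Let $L$ be the number of spikes in a longest chain. Then $L\le S$, and $L=1$ when $\Delta>2d$. Put
$$\kappa_L=\frac1{\sin\frac{\pi}{2L+2}}\le L+1,\qquad \lambda_L=1-\cos\frac{\pi}{L+1}=\frac{2}{\kappa_L^2}.$$
Finally, the *gap* $\gamma_t$ of a spike $t$ is the least of $|x_t|$ and the numbers $\big||x_t|-|x_{t'}|\big|$, where $t'$ ranges over the neighbors of $t$.

### 3.3. Stability bound

**Theorem 1.** *Let $z=x*h\neq0$ and $z'=x'*h'$ be pulse fields. Then*
$$\|x^\downarrow-x'^\downarrow\|\le\|z-z'\|,\tag{1}$$
$$\|\gamma\|\operatorname{dist}(h,h')\le2\|z-z'\|.\tag{2}$$
*If $x$ does not wind, then also*
$$\operatorname{dist}(h,h')\le\kappa_L\frac{\|z-z'\|}{\|z\|},\tag{3}$$
$$\operatorname{dist}(x,x')\le51\big(d+\kappa_L\sqrt d\big)\|z-z'\|.\tag{4}$$
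*Here $L$ and $\gamma$ refer to $x$. The field $z'$ may wind and may have any number of spikes.*

We prove a more general statement, in which the second field may be fractional.

**Definition 3.** *A* fractional packing *is a function $\xi\ge0$ on the pixels such that*
$$\sum_{s\in v+\Omega}\xi_s\le1\ \text{ for all }v,\qquad \xi_s+\xi_{s'}\le1\ \text{ if }0<|s-s'|<\Delta.\tag{5}$$
*A* fractional field *$(h',\xi,b)$ consists of a unit-norm kernel $h'$ supported in $\Omega$, a fractional packing $\xi$, and real amplitudes $b_s$.*

Fix a fractional field. Write $\phi_t=T_th$ and $\psi_s=T_sh'$, and define
$$\mathcal R(f)=\|f\|^2-\sum_s\xi_s\langle f,\psi_s\rangle^2,\qquad E=\mathcal R(z)+\sum_s\xi_s\big(b_s-\langle z,\psi_s\rangle\big)^2 .$$
Since $\langle f,\psi_s\rangle^2\le\sum_{v\in s+\Omega}f(v)^2$, condition (5) gives $0\le\mathcal R(f)\le\|f\|^2$. Thus $\sqrt{\mathcal R}$ is a seminorm, and $\mathcal R(z)\le E$.

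We round the fractional field in two ways. First, let $\hat x_s=b_s$ if $\xi_s>1/2$, and $\hat x_s=0$ otherwise. By (5), $\hat x$ is $\Delta$-separated. Second, lay out the values $|b_s|$ in decreasing order on consecutive intervals of lengths $\xi_s$, starting at $0$. This gives a step function $\beta$ on $(0,\infty)$, extended by zero. Let $\hat\alpha_j=\int_{j-1}^j\beta$.

**Proposition 1.** *For every fractional field, the conclusions of Theorem 1 hold with $x'$, $x'^\downarrow$ and $\|z-z'\|$ replaced by $\hat x$, $\hat\alpha$ and $\sqrt E$.*

Theorem 1 is the case where $\xi$ is the indicator of $\operatorname{supp}x'$ and $b=x'$. Indeed, then $\hat x=x'$, $\hat\alpha=x'^\downarrow$ and $E=\|z-z'\|^2$.

Below, $t$ and $t'$ range over the spikes of $x$, and $s$ ranges over all pixels. With $O=(t+\Omega)\cap(s+\Omega)$, define
$$G_{ts}=\langle\phi_t,\psi_s\rangle,\qquad P_{ts}=\sum_{v\in O}\phi_t(v)^2,\qquad Q_{ts}=\sum_{v\in O}\psi_s(v)^2.$$
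These depend only on the offset $s-t$, and $|G_{ts}|\le\sqrt{P_{ts}Q_{ts}}\le(P_{ts}+Q_{ts})/2$.

For $u\in\Omega$, let $I^u_{ts}$ be $1$ if $t+u\in s+\Omega$, and $0$ otherwise. Because $\Omega=-\Omega$,
$$P=\sum_{u\in\Omega}h(u)^2I^u,\qquad Q=\sum_{u'\in\Omega}h'(u')^2I^{-u'}.\tag{6}$$

**Lemma 1.** *If $A$ is any of $I^u$, $P$, $Q$ or $|G|$, then $\sum_tA_{ts}\le1$ and $\sum_s\xi_sA_{ts}\le1$.*

*Proof.* If $I^u_{ts}=1$, then $t\in s-u+\Omega$. This set has diameter at most $d<\Delta$, so it contains at most one spike. Also $s\in t+u+\Omega$, a set of $\xi$-weight at most $1$. This proves the claim for $I^u$. Averaging by (6) proves it for $P$ and $Q$, and hence for $|G|$. $\square$

The next lemma is the main step. For an integral packing, $\mathcal R(f)$ is the squared distance from $f$ to the span of the competing pulses. The lemma then says that if $z$ is close to this span, so are its individual pulses. Put
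$$\rho_t=\mathcal R(\phi_t)=1-\sum_s\xi_sG_{ts}^2 .$$

**Lemma 2.** *We have $\mathcal R(z)\ge\frac12\sum_t\gamma_t^2\rho_t$. If $x$ does not wind, then $\mathcal R(z)\ge\lambda_L\sum_tx_t^2\rho_t$.*

*Proof.* Let $a_t=|x_t|$. Let $c_t$ be $\gamma_t^2/2$ for the first claim and $\lambda_La_t^2$ for the second. In both cases $c_t\le a_t^2$. Define
$$W_{tt'}=\sum_s\xi_sP_{ts}Q_{t's},\qquad \eta_t=W_{tt}-\sum_s\xi_sG_{ts}^2\ge0,$$
so that $\rho_t=1-W_{tt}+\eta_t$. Expand $\mathcal R(z)$, and for $t\ne t'$ use
$$|G_{ts}G_{t's}|\le\sqrt{P_{ts}Q_{t's}\cdot P_{t's}Q_{ts}}\le\tfrac12\big(P_{ts}Q_{t's}+P_{t's}Q_{ts}\big).$$
This gives
$$\mathcal R(z)\ge\|a\|^2-\langle a,Wa\rangle+\sum_t\eta_ta_t^2 .$$
It therefore suffices to prove
$$\|a\|^2-\langle a,Wa\rangle\ge\sum_tc_t(1-W_{tt}).\tag{7}$$
Both sides are affine in $W$. By (6), $W$ is a convex combination of the matrices
$$W^{u,u'}_{tt'}=\sum_s\xi_sI^u_{ts}I^{-u'}_{t's},\qquad u,u'\in\Omega,$$
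which are doubly substochastic by Lemma 1. By Fact 1, we need only prove (7) for a partial permutation $\Pi$ supported within the support of one $W^{u,u'}$.

Suppose $\Pi_{tt'}=1$ with $t\ne t'$. Then $t+u=s+\omega$ and $t'-u'=s+\omega'$ for some pixel $s$ and some $\omega,\omega'\in\Omega$. Put $g=u+u'$. The vector $w=g+\omega'-\omega$ represents $t'-t$ and has length at most $2d$. So $t$ and $t'$ are neighbors, with step $w$. Moreover,
$$|w-g|\le d<\Delta\le|w|,\qquad\text{and hence}\qquad\langle w,g\rangle>0.\tag{8}$$
Thus all steps of $\Pi$ advance in one common direction.

For the first claim, the left side of (7) equals
$$\tfrac12\sum_{\Pi_{tt'}=1}(a_t-a_{t'})^2+\tfrac12\sum_{\text{zero rows }t}a_t^2+\tfrac12\sum_{\text{zero columns }t}a_t^2 .$$
A spike $t$ with $\Pi_{tt}=0$ either has a zero row or is sent to a neighbor. In either case its row contributes at least $\gamma_t^2/2$, which proves (7).

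For the second claim, (8) shows that a cycle of $\Pi$ of length at least two would be a closed chain whose steps have a nonzero sum. Since $x$ does not wind, $\Pi$ splits the spikes into fixed points and open chains of $1\le\ell\le L$ spikes. A fixed point contributes zero to both sides of (7). By Fact 2, a chain contributes at least $\lambda_\ell\sum a_t^2\ge\lambda_L\sum a_t^2$ to the left side, the sums being over the chain. This proves (7). $\square$

To locate the spikes to the pixel we need one more lemma. Put $D_{ts}=P_{ts}+Q_{ts}-2|G_{ts}|\ge0$. Call an offset *tight* if at that offset
$$1-|G|<\frac1{8d}\qquad\text{and}\qquad D<\frac1{64d^2}.$$

**Lemma 3.** *At most one offset is tight.*

*Proof.* Let $m=\sum_uh(u)^2u$ and $m'=\sum_uh'(u)^2u$. A tight offset has $G\neq0$, so it has a representative $w\in\mathbb Z^2$ with $|w|\le d$. As $n>4d$, we may compute in the plane with $\phi=h$ and $\psi=T_wh'$. Both have unit norm, so
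$$w+m'-m=\sum_v(v-w/2)\big(\psi(v)^2-\phi(v)^2\big).$$
On the supports, $|v-w/2|\le d$. Outside the overlap $O$, the sum of $|\psi^2-\phi^2|$ is $2-P-Q\le2(1-|G|)$. Inside $O$, with $\sigma=\operatorname{sign}G$, it is at most
$$\|(\psi-\sigma\phi)\mathbf 1_O\|\,\|\psi+\sigma\phi\|\le2\sqrt D .$$
Hence $|w-(m-m')|\le2d(1-|G|+\sqrt D)<1/2$. At most one integer vector satisfies this. $\square$

*Proof of Proposition 1.* Put $B_{ts}=\xi_s|G_{ts}|$ and $\sigma_{ts}=\operatorname{sign}G_{ts}$, and let
$$k_t=1-\sum_sB_{ts},\qquad k'_s=\xi_s-\sum_tB_{ts}.$$
Both are nonnegative by Lemma 1. Expanding the definition of $E$ gives
$$\begin{aligned}E&=\|x\|^2+\sum_s\xi_sb_s^2-2\sum_{t,s}\xi_sG_{ts}x_tb_s\\&=\sum_{t,s}B_{ts}(\sigma_{ts}x_t-b_s)^2+\sum_tk_tx_t^2+\sum_sk'_sb_s^2.\end{aligned}\tag{9}$$

*Amplitudes.* Let $\alpha$ be the step function equal to $x^\downarrow_j$ on $(j-1,j]$. For $p,q>0$, Lemma 1 bounds the sum of $B_{ts}$ over $|x_t|>p$ and $|b_s|>q$ by the smaller of the lengths of $\{\alpha>p\}$ and $\{\beta>q\}$. This is the length of their intersection. Integrating over $p$ and $q$ yields
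$$\sum_{t,s}B_{ts}|x_t||b_s|\le\int\alpha\beta .$$
The first line of (9) and Jensen's inequality now give $E\ge\int(\alpha-\beta)^2\ge\|x^\downarrow-\hat\alpha\|^2$, which is (1).

*Kernel.* Let $\mu$ be the largest value of $|G|$ over all offsets. Then $\operatorname{dist}(h,h')^2=2(1-\mu)$, and $\rho_t\ge1-\mu$ by Lemma 1. The two parts of Lemma 2 give (2) and (3).

*Locations.* Let $\tau$ be the tight offset and $\sigma$ the sign of $G$ there. Put $\theta_t=1-B_{t,t+\tau}$. If no offset is tight, choose $\tau$ and $\sigma$ arbitrarily and put $\theta_t=1$.

At every offset that is not tight,
$$|G|\le8d\,|G|(1-|G|)+64d^2D.$$
Furthermore $\sum_sB_{ts}(1-|G_{ts}|)=\rho_t-k_t\le\rho_t$, and $\sum_s\xi_sD_{ts}\le2k_t$ by Lemma 1. Therefore
$$\theta_t\le(1+128d^2)k_t+8d\rho_t .$$
With $K=d+\kappa_L\sqrt d$, Lemma 2 and (9) yield
$$\Theta:=\sum_t\theta_tx_t^2\le(129d^2+4d\kappa_L^2)E\le129K^2E.\tag{10}$$

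Call $t$ *good* if $\theta_t<1/2$, and let $Y=\{t+\tau:t\text{ good}\}$. For good $t$ we have $\xi_{t+\tau}\ge B_{t,t+\tau}>1/2$, so $\hat x=b$ on $Y$. Put $\tilde x=\sigma T_\tau x$. By (9) and (10),
$$\|(\hat x-\tilde x)\mathbf 1_Y\|^2\le2E,\qquad\|\tilde x\mathbf 1_{Y^c}\|^2\le2\Theta .$$

It remains to bound $\hat x$ off $Y$. The sum $\sum_{s\notin Y}B_{ts}$ is at most $\theta_t$ for good $t$, and at most $1\le2\theta_t$ for other $t$. Using $b_s^2\le2(\sigma_{ts}x_t-b_s)^2+2x_t^2$ whenever $B_{ts}>0$, we get
$$\sum_{s\notin Y}\xi_sb_s^2=\sum_{s\notin Y}\Big(k'_s+\sum_tB_{ts}\Big)b_s^2\le2E+4\Theta .$$
Hence $\|\hat x\mathbf 1_{Y^c}\|^2\le4E+8\Theta$. Altogether,
$$\|\hat x-\tilde x\|^2\le10E+20\Theta\le(51K)^2E,$$
which is (4). $\square$

**Remark.** One shift and sign serve in both (3) and (4), at the price of a factor $\sqrt2$ in (3). Suppose $\Theta\le\|x\|^2/2$, and let $G_\tau$ be the correlation at the tight offset. Multiply $\rho_t\ge(1-\theta_t)(1-|G_\tau|)$ by $x_t^2$ and sum. Lemma 2 then gives $\|h-\sigma T_\tau h'\|^2\le2\kappa_L^2E/\|x\|^2$. If instead $\Theta>\|x\|^2/2$, then (10) and the bound $\|\hat x\|\le\sqrt2\,\|\beta\|_{L^2}\le\sqrt2(\|x\|+\sqrt E)$ show that every shift and sign satisfies (4).

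### 3.4. Recovery algorithm

Suppose we have a noisy image $\tilde z=z+e$, where $e$ is arbitrary. We take the windows of $\tilde z$ as candidate kernels, much as a data window is used for initialization in [6]. Each candidate is scored by a linear program.

---

**Algorithm 1** Factoring a noisy pulse field

**Inputs:** image $\tilde z$, parameters $d$ and $\Delta$.
**Outputs:** kernel $\hat h$, spikes $\hat x$, sorted magnitudes $\hat\alpha$.

1. For each pixel $v$ whose window $(\tilde z(v+u))_{u\in\Omega}$ is nonzero, normalize the window to obtain a kernel $g_v$.
2. For each such $v$, maximize $\sum_s\xi_s\langle\tilde z,T_sg_v\rangle^2$ over $\xi\ge0$ subject to (5).
3. Keep the pair $(v,\xi)$ with the largest value. Set $\hat h=g_v$ and $b_s=\langle\tilde z,T_s\hat h\rangle$.
4. Round $(\hat h,\xi,b)$ to $\hat x$ and $\hat\alpha$ as in Section 3.3.

---

The algorithm solves at most $N$ linear programs, each with $N$ variables and $O(N^2)$ constraints. It needs neither $S$ nor the noise level.

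**Theorem 2.** *Let $z=x*h$ be a pulse field such that $x$ does not wind, and let $\|e\|<\|z\|$. Algorithm 1 returns a $\Delta$-separated $\hat x$, and*
$$\|\hat\alpha-x^\downarrow\|\le3\|e\|,\qquad\operatorname{dist}(\hat h,h)\le3\kappa_L\frac{\|e\|}{\|z\|},$$
$$\operatorname{dist}(\hat x,x)\le153\big(d+\kappa_L\sqrt d\big)\|e\|.$$
*The first bound, and the bound $\|\gamma\|\operatorname{dist}(\hat h,h)\le6\|e\|$, hold even if $x$ winds.*

*Proof.* Put $\epsilon=\|e\|/\|z\|<1$. The windows $t+\Omega$ of the spikes are disjoint, so one of them satisfies $\|e\mathbf 1_{t+\Omega}\|\le\epsilon|x_t|$. That window of $\tilde z$ is nonzero and lies within $\epsilon|x_t|$ of $x_th$. Hence $1-\langle h,g_t\rangle^2\le\epsilon^2$.

For the kernel $g_t$ and the indicator of $\operatorname{supp}x$, we then have
$$\mathcal R(z)=\|x\|^2\big(1-\langle h,g_t\rangle^2\big)\le\|e\|^2,$$
and so $\sqrt{\mathcal R(\tilde z)}\le2\|e\|$. Step 3 minimizes $\mathcal R(\tilde z)$ over all candidates, so the chosen pair also satisfies $\sqrt{\mathcal R(\tilde z)}\le2\|e\|$. For that pair,
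$$E=\mathcal R(z)+\sum_s\xi_s\langle e,\psi_s\rangle^2\le\Big(2\|e\|+\sqrt{\mathcal R(e)}\Big)^2+\|e\|^2-\mathcal R(e)\le9\|e\|^2 .$$
Apply Proposition 1. $\square$

The bounds carry over to compressive measurements. Suppose that $\Phi$ satisfies, for some $\delta<1$ and all $z_1,z_2\in\mathcal M(S,\Omega,\Delta)$,
$$(1-\delta)\|z_1-z_2\|^2\le\|\Phi z_1-\Phi z_2\|^2\le(1+\delta)\|z_1-z_2\|^2 .\tag{11}$$
This is the property stated in [1, Theorem 1] for random matrices with $O(S+|\Omega|+S\log(N/S))$ rows and fixed $\delta$.

**Corollary 1.** *Assume (11), and let $y=\Phi z+\nu$ with $0\neq z\in\mathcal M(S,\Omega,\Delta)$. Every $z'$ in the model with $\|y-\Phi z'\|\le\|\nu\|$ satisfies Theorem 1 with $\|z-z'\|$ replaced by $2\|\nu\|/\sqrt{1-\delta}$.*

*Proof.* We have $\|\Phi z-\Phi z'\|\le2\|\nu\|$. Apply (11). $\square$

Alternatively, Algorithm 1 can be run on the output of any image recovery method.

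## 4. EXTREMAL EXAMPLES

All examples lie in one row of the image, whose pixels we label by integers. Write $\delta_i$ for a unit spike at $i$, and put $r=d/2$. The bound (1) is attained by $z'=(1+\epsilon)z$. The next theorem treats (3) and (4).

**Theorem 3.** *Let $d<\Delta\le2d$, $L\ge1$ and $n>2d(L+4)$. There are pairs of distinct, non-winding pulse fields $z,z'$, with at most $L+1$ spikes each and with chains of at most $L$ spikes in $x$, as follows.*

1. *For one pair, $x$ has exactly $L$ spikes and equality holds in (3).*
2. *For each $0<\epsilon\le4/(5\kappa_L)$, some pair with nonnegative factors has $\|z-z'\|=\epsilon\|z\|$ and $\operatorname{dist}(h,h')\ge\kappa_L\epsilon/\sqrt2$.*
3. *If $\Delta\le d+1$, then for each sufficiently small $\epsilon>0$, some pair with nonnegative factors has $\|z-z'\|=\epsilon\|z\|$ and $\operatorname{dist}(x,x')\ge\frac16(d+\kappa_L\sqrt d)\|z-z'\|$.*

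*Proof.* Let $a_j=\sin\frac{\pi j}{L+1}$ for $0\le j\le L+1$.

*Parts 1 and 2.* Take $p\ge q>0$ with $p^2+q^2=1$, and a sign $\varsigma=\pm1$. Set
$$h=p\delta_{-r}+q\delta_r,\qquad h'=q\delta_{-r}+\varsigma p\delta_r,$$
$$x=\sum_{j=1}^L\varsigma^ja_j\delta_{2dj},\qquad x'=\sum_{j=0}^L\varsigma^j(q^2a_j+p^2a_{j+1})\,\delta_{2dj+d}.$$
The correlations of the two kernels at offsets $d$, $-d$ and $0$ are $q^2$, $\varsigma p^2$ and $(1+\varsigma)pq$. All others vanish. Thus $z'$ is the orthogonal projection of $z$ onto the span of the translates $T_{2dj+d}h'$. By the equality case of Fact 2,
$$\frac{\|z-z'\|^2}{\|z\|^2}=1-p^4-q^4-2p^2q^2\cos\frac\pi{L+1}=\frac{4p^2q^2}{\kappa_L^2}.$$
If $\varsigma=-1$, or if $p\ge2q$, the largest correlation in magnitude is $p^2$. Then
$$\operatorname{dist}(h,h')=\sqrt2\,q=\frac{\kappa_L}{\sqrt2\,p}\cdot\frac{\|z-z'\|}{\|z\|}.$$
Choosing $\varsigma=-1$ and $p=q$ proves part 1. Choosing $\varsigma=1$ and $p\ge2q$ lets $2pq$ range over $(0,4/5]$, which proves part 2.

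*Part 3.* We give two pairs, each with $h'=h$. Each contains a bright spike at $-3d$ that does not move. Its amplitude can be raised freely, which sets $\epsilon$.

In the first pair, $h$ is proportional to $\sin\frac{\pi i}{d+2}$, $1\le i\le d+1$, along a diameter of $\Omega$. The bright spike has amplitude at least $2$, and a unit spike moves from $0$ to $1$. By Fact 2, $\|z-z'\|\le\pi/d$. Also $\operatorname{dist}(x,x')\ge1$, since any nonzero shift misaligns the bright spike.

In the second pair, $h$ is constant on the $d+1$ pixels of a diameter. The bright spike has amplitude at least $2\|a\|$, and the chain $\sum_ja_j\delta_{(d+1)j}$ moves right by one pixel. As before, $\operatorname{dist}(x,x')\ge\|a\|$, while
$$\|z-z'\|^2=\frac1{d+1}\sum_{j=1}^{L+1}(a_j-a_{j-1})^2=\frac{4\|a\|^2}{(d+1)\kappa_L^2}.$$
The two ratios are at least $d/\pi$ and $\kappa_L\sqrt d/2$. The larger is at least $(d+\kappa_L\sqrt d)/6$. $\square$

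An estimator that is shown the image $z'$ cannot tell whether it is $z'$ without noise or $z$ with noise $z'-z$. For one of the two it errs by at least half the distance between the factors. So, in the ranges of Theorem 3, no method improves on Algorithm 1 by more than an absolute constant factor in the worst case. By the upper inequality in (11), the same lower bounds apply to every compressive decoder when $L<S$, up to a factor $\sqrt{1+\delta}$.

The hypotheses of Theorem 1 are needed. If $\Delta\le d$, the image $\delta_{-r}+\delta_r$ is both one pulse and two pulses. For winding, let $d<\Delta\le2d$, $S\ge3$ and $n=2dS$, and put $x=\sum_{j=1}^S\delta_{2dj}$. Then
$$x*(p\delta_{-r}+q\delta_r)=(T_dx)*(q\delta_{-r}+p\delta_r),$$
and the kernels are inequivalent when $p>q>0$. Under circular convolution, therefore, the assumptions of [1] do not by themselves determine the kernel. By (2), such an ambiguity requires every spike to have a neighbor of exactly the same magnitude.

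Typical amplitudes behave much better than the extremal ones. Fix any locations and draw the amplitudes as independent standard Gaussians. An area count shows that a spike has at most $24$ neighbors, so $\Pr(\gamma_t<\eta)\le40\eta$. By Markov's inequality, $\|\gamma\|\ge c\|x\|$ with probability at least $0.99$, for an absolute constant $c>0$. On that event (2) gives a condition number of at most $2/c$, simultaneously for all kernels and all competing fields.

## 5. DISCUSSION

We have found how errors in a non-winding field of disjoint pulses pass to its amplitudes, its kernel and its spike locations, and we have given a polynomial-time algorithm with the same error bounds up to a factor of $3$. The proofs of Theorems 1 and 2 use only Euclidean geometry, so they hold with the same constants in every dimension.

Three questions remain. Algorithm 1 works from an estimate of the whole image, and we do not address efficient decoding from $O(S+|\Omega|)$ compressive measurements. The term $\kappa_L\sqrt d$ in (4) is shown to be necessary only for $\Delta\le d+1$, and its dependence on $\Delta-d$ is open. Finally, (8) relies on round supports and Euclidean separation. We do not know the sharp constant for the hypercube model of [2].
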